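# Tight Size Bounds for Graphs Containing Multiple Density-Based Clustering Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** HDBSCAN\* derives its cluster hierarchy from a minimum spanning tree (MST) that depends on a parameter $mpts$. Araujo Neto, Sander, Campello and Nascimento showed that one relative neighborhood graph contains the MSTs for all $mpts\le K$. That graph was later superseded by the CORE-SG. Both graphs have at least $n(K-1)/2$ edges on every dataset of $n$ points. We prove that $(\sqrt2+o(1))\,n\sqrt K$ edges suffice, with no approximation, in every fixed Euclidean or doubling dimension. We also prove that $\Omega(n\sqrt K)$ edges can be necessary even on the real line, and that the worst case becomes $\Theta(nK)$ at dimension $\Theta(\log K)$. Finally, in fixed dimension, we compute the new graph and all $K$ trees from the CORE-SG in $O(nK^{1.69}\log n)$ expected time.

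## I. Introduction

Density-based clustering looks for dense regions of a dataset that are separated by sparse ones. HDBSCAN\* [1] arranges these regions in a hierarchy. It estimates the density at a point from its $mpts$ nearest neighbors, and different values of $mpts$ can expose different clusters. It is therefore useful to have the hierarchies for all values up to some limit $K=k_{max}$.

Each hierarchy comes from an MST of a complete graph whose weights depend on $mpts$. The main theorem of Araujo Neto et al. [2] says that a single relative neighborhood graph, $RNG^K$, can replace the complete graph for all $mpts\le K$. The CORE-SG [3] is a subgraph of $RNG^K$ that serves the same purpose. However, both graphs join every point to all of its $K$ nearest neighbors. Up to a constant factor, they are no smaller than $K$ unrelated trees.

Our main contribution is to determine how much the $K$ trees can be made to overlap. We prove the following.

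1. For any $h$ values of $mpts$, all at most $K$, a subgraph of the CORE-SG with at most $n(\sqrt{2h}+12\lambda^2h^{1/3})$ edges contains an MST for each value. Here $\lambda$ is a doubling constant of the data, and the leading term does not depend on it.
2. For bounded $\lambda$, this subgraph and its trees can be computed from the CORE-SG in time subquadratic in $K$.
3. The order $n\sqrt K$ is optimal for every $K\le n$, already in one dimension.
4. A term exponential in the dimension is unavoidable, up to the trivial bound $nK$.

For bounded $\lambda$, the saving over both earlier graphs is a factor $\Omega(\sqrt K)$ on every dataset. In particular, all $n$ hierarchies fit in $O(n^{3/2})$ edges, whereas for $K=n$ the earlier graphs are complete.

Section II reviews earlier work and Section III fixes notation. Section IV constructs the graph, Section V proves the lower bounds, and Section VI concludes.

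## II. Related Work

The closest results are [2] and [3], which we restate in Section IV-A. We know of no earlier exact bound below order $nK$, and of no superlinear lower bound that applies to every possible replacement graph.

Other work treats one value of $mpts$ at a time. De Berg et al. [4] use higher-order Delaunay edges in the plane, and Wang et al. [5] obtain $O(n)$ candidate edges from well-separated pairs. For a range of $K$ values, these approaches again give $O(nK)$ edges. In topological data analysis, the clusters for all parameter values appear as the connected components of the degree-Rips bifiltration. This bifiltration has sparse $(1+\epsilon)$-approximations in doubling metrics [6], [7], and [6] also gives exact rules for removing redundant edges. Our subject is the worst-case size of an exact graph.

Our proofs use several known ideas. Linking a point to a denser neighbor goes back at least to Koontz et al. [8]. The greedy choice of disjoint neighborhoods in Lemma 2 is the density-net construction of Chan et al. [9]. Graphs in which each vertex has an earlier neighbor in each of several orderings were studied by Huang et al. [10]. A square-root trade-off is known for the special case of navigable graphs [11], and our use of fixed cliques in Lemma 3 follows an idea from that setting [12]. Semi-separated pairs have been used before to sparsify weighted point sets [13].

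The main new steps are an ordering of the data that serves all larger values of $mpts$ at once (Lemma 2), and a way to realize the translates of a Sidon set as clusters on a line (Theorem 3).

## III. Background

### A. HDBSCAN\*

Let $(X,d)$ be a metric space with $n\ge2$ points. All balls are closed. For $1\le k\le n$, let $N_k(x)$ consist of the $k$ points nearest to $x$, including $x$, with ties broken arbitrarily. The *core distance* $c_k(x)$ is the largest distance from $x$ to a point of $N_k(x)$. It is nondecreasing in $k$, and the triangle inequality gives

$$|c_k(x)-c_k(y)|\le d(x,y).\tag{1}$$

At level $(k,\varepsilon)$, a point is a *core point* if its ball of radius $\varepsilon$ contains at least $k$ points. Join two core points when their distance is at most $\varepsilon$. The resulting components are the *clusters*. Varying $\varepsilon$ gives the hierarchy for $mpts=k$.

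### B. Mutual Reachability Graphs

The graph $G_k$ is the complete graph on $X$ with weights

$$mrd_k(x,y)=\max\{c_k(x),c_k(y),d(x,y)\}.$$

Call a path from $x$ to $y$ *$k$-light* if all its edges have weight at most $mrd_k(x,y)$ in $G_k$. We use the standard *path criterion*: a spanning subgraph contains an MST of $G_k$ if and only if it contains a $k$-light path between every two points. In particular, all MSTs of $G_k$ give the same hierarchy, so one of them is enough.

**Definition 1.** A graph on $X$ is *sufficient* for $M\subseteq\{1,\dots,n\}$ if it contains an MST of $G_k$ for every $k\in M$.

### C. Dimension

Let $\lambda$ be the largest size of a subset of $X$ that lies in a ball of some radius $r$, centered in $X$, and has all pairwise distances greater than $r/2$. Then $\lambda\ge2$, and $\log\lambda$ is within a constant factor of the doubling dimension. For $X\subset\mathbb R^D$, comparing volumes gives $\lambda\le5^D$.

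A subset of a ball of radius $r$ can be split greedily into at most $\lambda$ parts, each within distance $r/2$ of one of its points. Three rounds of splitting give at most $\lambda^3$ parts of diameter at most $r/4$. We write $\Lambda=6\lambda^3$.

## IV. Approach

Many edges of $G_k$ have equal weight, so $G_k$ usually has many MSTs. We use this freedom to draw most edges of every tree from one common pool.

### A. Results on the RNG and the CORE-SG

The graph $RNG^K$ contains $(x,y)$ if $mrd_K(x,y)\le\max\{mrd_K(x,z),mrd_K(y,z)\}$ for all $z\ne x,y$. It is sufficient for $\{1,\dots,K\}$ [2].

Fix an MST $T^*$ of $G_K$. The CORE-SG, which we denote by $CSG^K$, consists of $T^*$ and all edges with $d(x,y)\le\max\{c_K(x),c_K(y)\}$. Call an edge *short* if this inequality is strict. The following observation underlies [3].

> **(∗)** If $(x,y)$ is not short, then the path from $x$ to $y$ in $T^*$ is $k$-light for every $k\le K$.

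Indeed, each edge $e$ of that path satisfies
$$mrd_k(e)\le mrd_K(e)\le mrd_K(x,y)=d(x,y)=mrd_k(x,y).$$
By the path criterion, $CSG^K$ is sufficient for $\{1,\dots,K\}$.

Every edge of $CSG^K$ belongs to $T^*$ or is a lightest edge of $G_K$ at one of its endpoints. It is therefore never the strictly heaviest edge of a triangle, so $CSG^K\subseteq RNG^K$. Every vertex has degree at least $K-1$ in both graphs.

This leaves three questions.

1. Which edges can be forced into an MST of $G_k$?
2. Can one small pool supply such edges for many values of $k$?
3. Can the remaining edges be found without scanning $CSG^K$ once for each $k$?

### B. Forests Contained in an MST

**Definition 2.** A rooted spanning forest on $X$ is *$k$-descending* if every non-root $x$ and its parent $\pi(x)$ satisfy $mrd_k(x,\pi(x))=c_k(x)$.

**Lemma 1.** Let $F$ be a $k$-descending forest with $r$ roots, and let $T$ be an MST of $G_k$. There is an MST $T'$ of $G_k$ with $F\subseteq T'\subseteq F\cup T$. It has exactly $r-1$ edges outside $F$.

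*Proof.* Among the MSTs contained in $F\cup T$, let $T'$ have the most edges of $F$. Suppose that $e=(x,\pi(x))$ is missing from $T'$. Let $U$ consist of $x$ and its descendants in $F$.

Core distances do not decrease from parent to child. Hence every edge leaving $U$ has weight at least $c_k(x)$, which is the weight of $e$. The path from $x$ to $\pi(x)$ in $T'$ has an edge $f$ leaving $U$. Since $e$ is the only edge of $F$ leaving $U$, we have $f\notin F$.

Replacing $f$ by $e$ gives an MST in $F\cup T$ with more edges of $F$, a contradiction. The count follows from $|F|=n-r$. ∎

### C. One Ordering for Many Values of $mpts$

Call a set $I\subseteq X$ *$k$-tight* if $d(x,y)\le c_k(x)$ for all $x,y\in I$. In such a set, a point of smallest core distance can be the parent of all the others.

**Lemma 2.** For every $j\le n$ there are a linear ordering of $X$ and a map $z:X\to X$ with the following property. For every $k$ with $j\le k\le n$, there are at most $\Lambda n/j$ disjoint $k$-tight intervals of the ordering such that each point $x$ outside them satisfies

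$$d(x,z(x))\le c_k(x)\quad\text{and}\quad c_k(z(x))<c_k(x).\tag{2}$$

*Proof.* Scan the points by nondecreasing $c_j$. If $N_j(x)$ is disjoint from $N_j(p)$ for every center $p$ chosen so far, make $x$ a *center*, assign it to itself, and put $z(x)=x$. Otherwise, assign $x$ to an earlier center $p$ for which the two sets meet, and choose $z(x)\in N_j(x)\cap N_j(p)$.

The centers have disjoint neighborhoods, so there are at most $n/j$ of them. If $x$ is assigned to $p$, then

$$d(x,p)\le c_j(x)+c_j(p)\le2c_j(x).\tag{3}$$

For each integer $i$, let *ring $i$* of $p$ consist of the points $x$ assigned to $p$ with $2^{i-1}<d(x,p)\le2^i$. Split this ring into at most $\lambda^3$ *cells* of diameter at most $2^{i-2}$. List $p$ first and then its rings by increasing $i$, keeping each cell consecutive. Concatenating the lists of all centers defines the ordering.

Now fix $k\ge j$ and a center $p$, and put $R=c_k(p)$. There are three kinds of rings.

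*1) Rings with $2^i\le R/3$.* Together with $p$, these form one interval. For $x,y$ in this interval, (1) gives
$$d(x,y)\le 2R/3\le R-d(x,p)\le c_k(x).$$
So the interval is $k$-tight.

*2) Rings with $R/3<2^i<6R$.* There are at most five such rings, because $18<2^5$. For $x,y$ in one of their cells, (3) gives
$$d(x,y)\le2^{i-2}<d(x,p)/2\le c_j(x)\le c_k(x).$$
So these rings split into at most $5\lambda^3$ intervals, each $k$-tight.

*3) Rings with $2^i\ge6R$.* A point $x$ in such a ring has $d(x,p)>3R$. By (3) and $c_j(p)\le R$,
$$c_k(x)\ge c_j(x)\ge d(x,p)-c_j(p)>2R.$$
By (1), $c_k(z(x))\le R+d(p,z(x))\le R+c_j(p)\le2R$. Also $d(x,z(x))\le c_j(x)\le c_k(x)$. So $x$ satisfies (2).

Each center contributes at most $1+5\lambda^3\le\Lambda$ intervals. ∎

### D. A Graph with $O(n\sqrt K)$ Edges

The point of smallest core distance in an interval can change with $k$. To limit the number of edges this creates, we cut the ordering into fixed blocks.

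**Lemma 3.** Let $M\subseteq\{j,\dots,K\}$ have $L\ge1$ elements. Some subgraph of $CSG^K$ is sufficient for $M$ and has at most
$$n\left(\sqrt{2L}+1+\Lambda L/j\right)$$
edges.

*Proof.* Take the ordering and the map $z$ of Lemma 2. Cut the ordering into consecutive *blocks* of $s$ points, the last one possibly smaller. Let the pool $P$ consist of all edges within a block and all edges $(x,z(x))$ with $z(x)\ne x$. Then
$$|P|\le n(s-1)/2+n=n(s+1)/2.$$

Fix $k\in M$. A *piece* is a nonempty intersection of a block with one of the $k$-tight intervals of Lemma 2. Each boundary between blocks splits at most one interval, so there are at most $\Lambda n/j+n/s$ pieces.

In each piece, choose a point of smallest $c_k$ as a root, and make it the parent of the other points of the piece. Give each point $x$ outside the pieces the parent $z(x)$. By (2), parent links strictly decrease $c_k$ until they enter a piece, and then they end at its root. They therefore form a forest $F_k\subseteq P$.

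By tightness and (2), $F_k$ is $k$-descending. It lies in $CSG^K$, because $d(x,\pi(x))\le c_k(x)\le c_K(x)$.

Apply Lemma 1 to $F_k$ and an MST of $G_k$ contained in $CSG^K$. We obtain an MST $T_k\subseteq CSG^K$ with at most $\Lambda n/j+n/s$ edges outside $P$. Hence

$$\Big|\bigcup_{k\in M}T_k\Big|\le n\left(\frac{s+1}{2}+\frac Ls+\frac{\Lambda L}{j}\right).$$

Taking $s=\lceil\sqrt{2L}\,\rceil$ gives the bound. ∎

The term $\Lambda L/j$ is large only when $j$ is small, and few values of $mpts$ are small. Treating those values separately gives our main result.

**Theorem 1.** Let $K\le n$, and let $M\subseteq\{1,\dots,K\}$ have $h\ge1$ elements. There is a graph
$$H\subseteq CSG^K\subseteq RNG^K$$
that contains an MST of $G_k$ for every $k\in M$ and has at most
$$n\left(\sqrt{2h}+12\,\lambda^2h^{1/3}\right)$$
edges.

*Proof.* Put $u=\Lambda^{1/3}h^{2/3}$ and $g=\Lambda^{2/3}h^{1/3}$, so that $\Lambda u/g=\Lambda h/u=g$. Since $3.5\cdot6^{2/3}<12$, it is enough to prove the bound $n(\sqrt{2h}+3.5g)$.

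If $h\le\Lambda$, take one MST in $CSG^K$ for each value. Their union has at most $nh\le ng$ edges.

If $h>\Lambda$, then $g<u<h$. Split $M$ into three parts, ignoring any that is empty.

1. At most $g$ values satisfy $k<g$. One MST in $CSG^K$ for each of them costs at most $ng$ edges in total.
2. At most $u$ values satisfy $g\le k<u$. Lemma 3 with $j=\lceil g\rceil$ covers them with at most $n(\sqrt{2u}+1+g)$ edges.
3. At most $h$ values satisfy $k\ge u$. Lemma 3 with $j=\lceil u\rceil$ covers them with at most $n(\sqrt{2h}+1+g)$ edges.

Let $H$ be the union of the three graphs. As $\Lambda\ge48$, we have $\sqrt{2u}=g\sqrt{2/\Lambda}\le g/4$ and $2\le g/4$. Adding the three counts gives the bound. ∎

If the trees need not be stored as one explicit graph, the same construction compresses them further.

**Corollary 1.** For bounded $\lambda$, MSTs for $h$ values of $mpts$ can be stored in $O(n\log(2h))$ words so that, given the core distances $c_k$, the tree for $k$ is recovered in $O(n)$ time.

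*Proof.* Write the values as $k_1<\dots<k_h$, so that $k_i\ge i$. For each power of two $j\le h$, handle the values $k_i$ with $j\le i<2j$ as in Lemma 3, using a single block. Store the ordering and $z$ once for this $j$.

For each of these at most $j$ values $k$, store the endpoints of its intervals and the edges of $T_k\setminus F_k$. This takes $O(n/j)$ words per value, and thus $O(n)$ words per $j$. A linear scan using $c_k$ rebuilds $F_k$, with ties broken by position in the ordering. ∎

### E. Graph Computation

The construction starts from an arbitrary MST of each $G_k$ in $CSG^K$. Finding $K$ such trees by separate passes over $CSG^K$ takes $\Omega(nK^2)$ time. We find them together, using two published tools. Distances and arithmetic operations, including logarithms and rounding, have unit cost.

*Semi-separated pairs* [14]. In a metric of bounded doubling dimension, one can compute in $O(n\log n)$ expected time a family of pairs $(A,B)$ of subsets with three properties:

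- Each pair satisfies $\operatorname{diam}(A)<d(a,b)$ for all $a\in A$ and $b\in B$.
- Any two points lie on opposite sides of some pair.
- The total size $W=\sum(|A|+|B|)$ has expectation $O(n\log n)$.

*Min–max products* [15]. For two $m\times m$ matrices $Y$ and $Z$, all values $\min_a\max\{Y[b,a],Z[a,k]\}$ can be computed in $O(m^\gamma)$ time with $\gamma=2.69$. If the entries are first replaced by distinct ranks, each output also identifies a minimizing index $a$. The proof below works with any valid exponent $\gamma>2$, including the smaller ones reported in [16].

**Theorem 2.** Let $\lambda$ be bounded. Given $T^*$ and the sorted lists $N_K(x)$, the graph $H$ of Theorem 1, together with an MST in $H$ for every $k\in M$, can be computed in $O(nK^{\gamma-1}\log n)$ expected time.

*Proof.* For every pair $(A,B)$, every $b\in B$ and every $k\le K$, select a point $a'\in A$ minimizing $mrd_k(a',b)$. Keep the edge $(a',b)$ if it is short. Let $C_k$ consist of $T^*$ and the edges kept for $k$. Then $C_k\subseteq CSG^K$, and $C_k$ has at most $W+n$ edges.

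We show by induction on $d(a,b)$ that $C_k$ has a $k$-light path between any two points $a,b$. Exchanging their names if necessary, take a pair with $a\in A$ and $b\in B$. Let $a'$ be the point selected for $b$ and $k$.

There is a $k$-light path from $a'$ to $b$ in $C_k$, namely the kept edge or the path in (∗). Its weights are at most $mrd_k(a',b)\le mrd_k(a,b)$. If $a'\ne a$, then
$$d(a,a')\le\operatorname{diam}(A)<d(a,b),\qquad c_k(a')\le mrd_k(a',b)\le mrd_k(a,b).$$
Thus $mrd_k(a,a')\le mrd_k(a,b)$, and induction supplies a $k$-light path from $a$ to $a'$. Joining the two paths proves the claim. By the path criterion, $C_k$ contains an MST of $G_k$.

There are two cases for the cost of finding the kept edges of a pair.

*1) $|A|\ge K$.* For $a\in A$ and $b\in B$ we have $c_K(a)\le\operatorname{diam}(A)<d(a,b)$. A point of $A$ nearest to $b$ is therefore a minimizer for every $k$. Moreover, $(a,b)$ can be short only if $d(a,b)<c_K(b)$, which implies $a\in N_K(b)$. It is enough to mark $A$ and scan the lists $N_K(b)$, in $O(|A|+K|B|)$ time.

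*2) $|A|=m<K$.* It suffices to minimize $\max\{d(b,a),c_k(a)\}$ over $a\in A$, for all $b$ and $k$. This is the min–max product of a $|B|\times m$ matrix and an $m\times K$ matrix. Splitting it into square products takes time
$$O\big(\lceil|B|/m\rceil\,\lceil K/m\rceil\,m^\gamma\big)=O\big((|A|+|B|)K^{\gamma-1}\big).$$

All the graphs $C_k$ are thus built in $O(WK^{\gamma-1})$ time. Prim's algorithm finds their MSTs in $O(K(W+n\log n))$ time.

Theorem 1 uses at most two orderings, each computable in $O(nK+n\log n)$ time. Each forest $F_k$ then takes $O(n)$ time. To carry out Lemma 1, contract $F_k$ and run Kruskal's algorithm on the edges of the MST already found, in $O(n\log n)$ time. Taking the expectation of $W$ completes the proof. ∎

Algorithm 1 summarizes the procedure.

> **Algorithm 1**
>
> **Input:** $X$, $M$, the lists $N_K(x)$, and $T^*$.
>
> 1. Compute the semi-separated pairs and the graphs $C_k$.
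> 2. For each $k\in M$, let $T_k$ be an MST of $C_k$.
> 3. If $h>\Lambda$, build the ordering and blocks for parts 2 and 3 in the proof of Theorem 1. For each $k$ in those parts, build $F_k$ and replace $T_k$ by a lightest spanning tree of $F_k\cup T_k$ that contains $F_k$.
> 4. Return the trees $T_k$ and their union $H$.

## V. Lower Bounds

Both lower bounds start from a configuration of $N\le n$ points and a list of levels $(k,\varepsilon)$ with $k\ge2$. To reach $n$ points, take $\lfloor n/N\rfloor\ge n/(2N)$ translates of the configuration and add the remaining points singly. Place all these parts farther apart than every radius in the list. At the listed levels, each translate then has the same core points and clusters as the original configuration.

### A. Effect of the Upper Limit $K$

A set $S$ of integers is a *Sidon set* if every nonzero integer has at most one representation as a difference of two elements of $S$. Erdős and Turán [17] showed that $\{1,\dots,m\}$ contains a Sidon set of size $\Omega(\sqrt m)$. Two distinct translates of a Sidon set share at most one point, since two shared points would give two representations of their difference.

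**Theorem 3.** There is an absolute constant $c>0$ with the following property. For all $2\le K\le n$, there is a set of $n$ points in $\mathbb R$ on which every graph sufficient for $\{1,\dots,K\}$ has at least $c\,n\sqrt K$ edges.

*Proof.* A sufficient graph has at least $n-1$ edges, so we may assume that $K$ exceeds a suitable constant. Let $m=\lfloor K/10\rfloor$, and let $S\subseteq\{1,\dots,m\}$ be a Sidon set of size $\Omega(\sqrt m)$. The configuration has $10m$ points in three groups.

- The *middle* group is $\{1,\dots,2m\}$.
- The *right* group is $\{4m+1,\dots,8m\}$.
- The *left* group is obtained from $\{-6m,\dots,-2m-1\}$ by moving the point $s-5m-1$ to $s-5m+\frac12$, for each $s\in S$.

For $t=1,\dots,m$, consider the level
$$k_t=6m+2t+1\le K,\qquad\varepsilon_t=5m+t+\tfrac14.$$

The left and right groups are at distance at least $6m+2>\varepsilon_t$. A point in either group therefore has at most $4m+2m<k_t$ points in its ball, and is not a core point.

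Now let $x$ be a middle point, and put $v=x-t\in[1-m,\,2m-1]$. The ball of radius $\varepsilon_t$ around $x$ contains all $2m$ middle points and exactly $x+t+m$ right points.

The ball contains a left point exactly when that point is at least $v-5m-\frac14$. Before the moves, there are $3m-v$ such points. The point associated with $s$ is counted before its move if and only if $s\ge v+1$, and after its move if and only if $s\ge v$. So the moves add one point when $v\in S$, and none otherwise. The number of points in the ball is therefore

$$2m+(x+t+m)+(3m-x+t)+\mathbf 1[x-t\in S]=6m+2t+\mathbf 1[x-t\in S].$$

Hence the core points at level $(k_t,\varepsilon_t)$ are exactly $S+t$. They form one cluster, because their diameter is less than $\varepsilon_t$.

An edge of $G_{k_t}$ with weight at most $\varepsilon_t$ has two core endpoints. By the path criterion, a sufficient graph must induce a connected subgraph on $S+t$, which requires $|S|-1$ edges. No edge lies within two of these translates. The configuration thus requires $m(|S|-1)$ edges. Taking translates of the configuration gives at least $n(|S|-1)/20=\Omega(n\sqrt K)$ edges. ∎

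This bound does not depend on ties between distances. Every distance in the configuration differs from every $\varepsilon_t$ by at least $1/4$, so the proof survives moving each point by less than $1/8$.

### B. Effect of Dimensionality

**Theorem 4.** There is an absolute constant $c>0$ with the following property. For all $D\ge1$ and $2\le K\le n$, there is a set of $n$ points in Euclidean $\mathbb R^D$ on which every graph sufficient for $\{1,\dots,K\}$ has at least $c\,n\min\{K,2^{cD}\}$ edges.

*Proof.* If $K<5$ or $D<5$, the bound $n-1$ is enough. Otherwise put
$$m=\min\{\lfloor K/5\rfloor,\lfloor e^{(D-4)/256}\rfloor\}.$$

By Hoeffding's inequality, two independent normalized random sign vectors in $\mathbb R^{D-4}$ have inner product above $1/8$ with probability at most $e^{-(D-4)/128}$. A union bound gives $m$ unit vectors whose pairwise inner products are all at most $1/8$.

Write $\mathbb R^D=\mathbb R^{D-4}\times\mathbb R^2\times\mathbb R^2$. In the second factor, let $o_0,o_1,o_2$ be an equilateral triangle centered at the origin with circumradius $0.6$. In the third factor, let $u_1,\dots,u_m$ be distinct unit vectors. Put $\delta=1/(300m)$ and $\varepsilon_i=1+3i\delta\le1.01$ for $1\le i\le m$. The configuration has five groups of $m$ points.

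- $B$ consists of the $m$ unit vectors found above, placed in the first factor and scaled by $0.78$.
- $W_1$ and $W_2$ lie in the second factor, within distance $\delta$ of $o_1$ and $o_2$ respectively.
- $A$ consists of the points $a_i=o_0+\delta u_i$.
- $Q$ consists of the points $q_i=o_0+(\delta+\varepsilon_i)u_i$.

The distances satisfy the following bounds.

| Pair of points | Distance |
|---|---|
| Both in $A$, both in $W_1$, or both in $W_2$ | $\le2\delta$ |
| One in $B$, one in $A\cup W_1\cup W_2$ | $\le\sqrt{0.78^2+0.6^2}+\delta<1$ |
| Both in $B$ | $\ge0.78\sqrt{7/4}>1.03$ |
| In two different groups among $A,W_1,W_2$ | $\ge0.6\sqrt3-2\delta>1.03$ |
| One in $Q$, one in $B\cup W_1\cup W_2$ | $>1.4$ |
| $a_l$ and $q_i$ | in $[\varepsilon_i,\varepsilon_i+2\delta]$, and equal to $\varepsilon_i$ exactly when $l=i$ |

Consider the level $(2m+i,\varepsilon_i)$, where $2m+i\le K$. The ball around a point of $B$ contains $3m+1$ points. The ball around a point of $W_1\cup W_2\cup Q$ contains at most $2m$ points. The ball around $a_l$ contains $2m+(i-1)+\mathbf 1[l=i]$ points.

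The core points are therefore $B\cup\{a_i\}$, and the edges of weight at most $\varepsilon_i$ form a star centered at $a_i$. By the path criterion, a sufficient graph contains this star. As $i$ varies, this forces all $m^2$ edges between $A$ and $B$. Taking translates gives at least $nm/10$ edges. ∎

Combining these bounds with Theorem 1 gives the worst case in every dimension, up to the constant in the exponent.

**Corollary 2.** For $2\le K\le n$, let $f(n,K,D)$ be the least number such that every set of $n$ points in $\mathbb R^D$ has a graph with at most that many edges that is sufficient for $\{1,\dots,K\}$. There are absolute constants $c,C>0$ such that

$$c\,n\big(\sqrt K+\min\{K,2^{cD}\}\big)\le f(n,K,D)\le C\,n\big(\sqrt K+\min\{K,2^{CD}\}\big).$$

In particular, $f(n,K,D)=\Theta(n\sqrt K)$ for every fixed $D\ge1$.

*Proof.* Theorems 3 and 4 give the lower bound. For the upper bound, apply Theorem 1 with $\lambda\le5^D$ and the weighted AM–GM inequality $\lambda^2K^{1/3}\le\frac13\lambda^6+\frac23\sqrt K$. Then take the smaller of this bound and the trivial bound $nK$. ∎

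## VI. Conclusion

In every fixed dimension, the smallest graph that can replace the complete graph in HDBSCAN\* for all $mpts\le K$ has $\Theta(n\sqrt K)$ edges in the worst case. The RNG and the CORE-SG are larger by a factor $\Omega(\sqrt K)$. Order $nK$ is necessary only when the dimension is $\Omega(\log K)$.

These results are asymptotic, and we have not evaluated them experimentally. The bound of Theorem 1 improves on $nK$ once $K$ exceeds a constant multiple of $\lambda^3$, and Theorem 2 relies on fast matrix multiplication. It remains open to find the best constant in front of $n\sqrt K$, and to decide whether all $K$ trees can be computed from the CORE-SG in time close to $nK$ in every fixed dimension.
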